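\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mh}{\mathbf{h}}
\newcommand{\mpp}{\mathbf{p}}
\newcommand{\ms}{\mathbf{s}}
\newcommand{\muu}{\mathbf{u}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\ml}{\bm{\lambda}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hl}{\hat{\bm{\lambda}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
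\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence of Inexact Dual$^2$ Acceleration:\\ A Triangle-Inequality Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the minimization of $\sum_{i=1}^n(f_i(x_i)+g_i(x_i))+h(\sum_{i=1}^nA_ix_i)$ by a network of $n$ agents. Li and Lau introduced two accelerated methods for this problem, iD2A and MiD2A, with three theorems on their asymptotic convergence, linear convergence, and complexity. We derive all three from one scalar linear recursion, using only textbook convex analysis. The square root of the classical Lyapunov function is Lipschitz in the newest iterate, so inexactness is handled by the triangle inequality. A single saddle-point inequality then bounds the primal error by the dual$^2$ gap. No convergence theorem for accelerated methods is quoted, and convergence of the dual$^2$ iterates is never needed. The argument also gives a primal rate in the general convex case, and removes one assumption from the linear outer rate when the augmentation parameter is positive.
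\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, coupled constraints, Nesterov acceleration, inexact gradients, Lyapunov functions.
\end{IEEEkeywords}

\section{Introduction}
The subject of this paper is the constraint-coupled problem
\begin{equation}\label{P1}\tag{P1}
\min_{x_i\in\R^{d_i},\ i=1,\dots,n}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).
\end{equation}
Agent $i$ of a connected network holds a smooth and strongly convex function $f_i$, a convex function $g_i$, and a matrix $A_i\in\R^{p\times d_i}$. The convex function $h$ is known to everyone. Both $g_i$ and $h$ may take the value $+\infty$.

Li and Lau \cite{LL} dualize \eqref{P1} twice and arrive at a smooth unconstrained problem. Their methods, iD2A and its multi-consensus version MiD2A, run Nesterov's method on that problem, with gradients taken from approximately solved saddle-point subproblems. The main result of \cite{LL} has three parts: convergence for every closed proper convex $h$ (Theorem~1), linear convergence under further assumptions (Theorem~2), and outer and inner iteration complexities (Theorem~3). Our goal is a short, self-contained proof of all three, for the same algorithms, parameters, and error tolerances. Table~\ref{tab:compare} compares the two proofs.

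\begin{table}[t]
\caption{Ingredients of the original proof and of the present one.}
\label{tab:compare}
\centering
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & Li and Lau \cite{LL} & This paper\\
\midrule
Inexact acceleration & Propositions 2 and 4 of \cite{SLB}, which rest on a nonlinear Gr\"onwall-type lemma & One exact step and the triangle inequality, for both momentum rules\\
\midrule
Primal convergence, convex case & Convergence of the dual$^2$ iterates to a point & The gap inequality \eqref{gap}\\
\midrule
Primal convergence, strongly convex case & Successive distance estimates through three variables, using strong convexity at each level & The same inequality \eqref{gap}\\
\midrule
Smoothness and solvability & The companion paper \cite{LLsmooth} & Proved directly\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Works}
The only proof of these theorems that we know is the original one. Other accelerated methods are available for smooth objectives with affine coupling \cite{Yar}. Three lines of work bear on the proof itself.
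\begin{enumerate}
\item \textbf{Exact and Inexact Acceleration:} The Lyapunov function used below, and its decrease along an exact step, are classical \cite{Nes,FISTA,Tseng}; see \cite{Liu} for a concise account. Schmidt, Le Roux, and Bach \cite{SLB} carry the errors through this computation. They obtain an implicit inequality, which they resolve by a discrete Bihari--LaSalle lemma. That lemma is also used in the recent analysis \cite{Salzo}. Both works allow a nonsmooth term in the objective. The dual$^2$ problem has none, and this permits the shorter argument given here.
\item \textbf{Convergence of the Iterates:} The proof of \cite[Theorem~1]{LL} passes from an $\cO(1/k^2)$ bound on function values to convergence of the iterates. This step does not follow from the bound alone. For the momentum $k/(k+3)$, convergence of the iterates was open even without errors until the work of Jang and Ryu \cite{JR} and of Bo\c{t}, Fadili, and Nguyen \cite{BFN}. Salzo \cite{Salzo} extended it to suitably summable errors. We avoid this step altogether.
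\item \textbf{Primal Recovery:} Bounding the primal distance by the dual gap is a known device for ordinary dual gradient methods; see Beck and Teboulle \cite{BT14} and Necoara and Patrascu \cite{NP}. We borrow it and show that it survives the second dualization. It must be applied at the extrapolated points, for which bounds with exact gradients appear in \cite{KF,Wu}.
\end{enumerate}
We also use the classical fact, associated with Glaeser \cite{Gla}, that the square root of a nonnegative function with Lipschitz gradient is Lipschitz. The warm-start count of inner iterations follows \cite{LL}, and is of the kind used earlier in \cite{Cat,IDEAL}.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{One Recursion for All Three Theorems:} We exhibit numbers $V_k$ such that
\[
V_{k+1}\le\gamma_kV_k+\frac{\varepsilon_{k+1}}{\sqrt L},\qquad
\norm{\mx^{k+1}-\mx^*}\le\frac{2V_k}{\sqrt{\mu_f}}+\sqrt{e_{\mx,k+1}},
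\]
where $\varepsilon_k$ and $e_{\mx,k}$ are the subproblem tolerances and $\gamma_k<1$ is explicit. Each theorem follows by unrolling the first inequality.
\item \textbf{Stronger Conclusions from the Same Proof:} In the general convex case, the primal error is $\cO(1/k)$ plus the error of the last subproblem, where \cite{LL} gives no rate. With a positive augmentation parameter, the linear outer rate needs no rank condition, no strong convexity of $h^*$, and no requirement that $g_i=0$.
\end{enumerate}

Section~\ref{sec:prelim} lists the facts that we quote, and Section~\ref{sec:algo} describes the algorithms. Sections~\ref{sec:rates} and~\ref{sec:complexity} give the rates and the complexities, with the theorems numbered as in \cite{LL}. The appendices contain all proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices. We write $\varphi^*$ for the Fenchel conjugate of $\varphi$, $\ri$ for relative interior, and $\one\in\R^n$ for the all-ones vector. A function $\varphi$ is $m$-strongly convex if $\varphi-\frac m2\norm{\cdot}^2$ is convex. It is $L$-smooth if it is finite and differentiable everywhere, with $L$-Lipschitz gradient. Stacked vectors are written $\mx=(x_1,\dots,x_n)$ and $\ml=(\lambda_1,\dots,\lambda_n)$. In complexity bounds, $\log t$ stands for $\max(1,\ln t)$.

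\subsection{Convex Analysis}
Besides the usual quadratic bounds for smooth and strongly convex functions, we use the following facts.
\begin{enumerate}
\item[(F1)] Let $\varphi$ be closed proper convex and $m>0$. Then $u\in\partial\varphi(x)$ if and only if $x\in\partial\varphi^*(u)$ \cite[Theorem~23.5]{Roc}. Also, $\varphi$ is $m$-strongly convex if and only if $\varphi^*$ is $\frac1m$-smooth \cite[Proposition~12.60]{RW}. The ``only if'' part of the latter does not need closedness, since closure preserves both strong convexity and the conjugate.
\item[(F2)] Let $\varphi$ and $\psi$ be proper convex. Then $\partial\varphi$ is nonempty on $\ri\dom\varphi=\ri\dom\varphi^{**}$. If $B(\ri\dom\varphi)$ meets $\ri\dom\psi$, then $\partial(\varphi+\psi\circ B)(x)=\partial\varphi(x)+B\T\partial\psi(Bx)$ \cite[Sections~7, 12, and~23]{Roc}.
\item[(F3)] Partial minimization preserves convexity. For convex sets, $\ri$ commutes with products, sums, and linear images. The midpoint of a point of a convex set and a point of its relative interior lies in the relative interior \cite[Sections~5 and~6]{Roc}.
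\end{enumerate}

\section{The Dual$^2$ Algorithms}\label{sec:algo}
\subsection{Basic Assumptions}
Let $n\ge2$, and put
\[
G(\mx)=\sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big),\qquad A=[A_1,\dots,A_n],\qquad \mA=\diag(A_1,\dots,A_n).
\]
The next three assumptions are in force in every statement below.

\begin{assumption}\label{a:slater}
Some $\bar\mx\in\ri\dom G$ satisfies $A\bar\mx\in\ri\dom h$.
\end{assumption}

\begin{assumption}\label{a:convex}
Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $\mu_i>0$. The functions $g_i$ and $h$ are closed proper convex.
\end{assumption}

\begin{assumption}\label{a:gossip}
The gossip matrix $C\in\R^{n\times n}$ is symmetric and positive semidefinite, and its null space is spanned by $\one$.
\end{assumption}

These are the standing assumptions of \cite{LL}, without the two that only concern implementation (sparsity of $C$ and cheap proximal maps). The function $G$ is strongly convex with modulus $\mu_f=\min_i\mu_i$, so \eqref{P1} has a unique solution $\mx^*$. Let $\bar\eta$ and $\eta_+$ be the largest and the smallest positive eigenvalues of $C$, and set
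\[
\mC=C\otimes I_p,\qquad \mS=\sqrt{\mC},\qquad
\cR=\operatorname{Range}(\mS)=\Big\{\muu\in\R^{np}:\sum_iu_i=0\Big\}.
\]

\subsection{The Dual$^2$ Problem}
Let $\mh(\muu)=\frac1n\sum_ih(nu_i)$, so that $\mh^*(\ml)=\frac1n\sum_ih^*(\lambda_i)$. For a fixed augmentation parameter $\rho\ge0$, define
\[
H(\ml)=G^*(-\mA\T\ml)+\mh^*(\ml)+\frac\rho2\norm{\mS\ml}^2,\qquad F(\my)=H^*(-\mS\my).
\]
The function $H$ is closed proper convex, because $G^*$ is smooth by (F1). The dual$^2$ problem is to minimize the convex function $F$, which is called $F_\rho$ in \cite{LL}. Write $F_{\min}=\inf F$. The subproblem at $\my$ is to find a saddle point (minimum in $\mx$, maximum in $\ml$) of
\[
\cT_{\my}(\mx,\ml)=G(\mx)+\ip{\ml,\mA\mx}-\mh^*(\ml)-\frac\rho2\norm{\mS\ml}^2-\ip{\mS\ml,\my}
\]
on $\dom G\times\dom\mh^*$. The following lemma is our only link between $F$ and \eqref{P1}.

\begin{lemma}\label{lem:gap}
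The function $F$ has a minimizer $\my^*\in\cR$, and $F_{\min}$ is finite. Moreover:
\begin{enumerate}
\item There is a vector $\ml^*$ such that, for every $\my$, each saddle point $(\hx,\hl)$ of $\cT_{\my}$ satisfies $-\mS\hl\in\partial F(\my)$ and
\begin{equation}\label{gap}
\max\Big(\frac{\mu_f}2\norm{\hx-\mx^*}^2,\ \frac{\mu_H}2\norm{\hl-\ml^*}^2\Big)\le F(\my)-F_{\min}.
\end{equation}
Here $\mu_H\ge0$ is any number for which $H$ is $\mu_H$-strongly convex.
\item If $F$ is finite everywhere, then every $\cT_{\my}$ has a saddle point.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The reason for \eqref{gap} is that the optimal multiplier $\ml^*$ is a consensus vector. Hence $\cT_{\my}(\cdot,\ml^*)$ is the same strongly convex function for every $\my$.

\subsection{iD2A and MiD2A}
Suppose that $F$ is $L$-smooth, with $L>0$. Start from $\my^0=\mv^0=\zero$. At iteration $k\ge0$, iD2A computes a pair $(\mx^{k+1},\ml^{k+1})$ such that
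\begin{equation}\label{err}
\norm{\mx^{k+1}-\hx^{k+1}}^2\le e_{\mx,k+1},\qquad
\norm{\mS(\ml^{k+1}-\hl^{k+1})}\le\varepsilon_{k+1},
\end{equation}
where $(\hx^{k+1},\hl^{k+1})$ is a saddle point of $\cT_{\mv^k}$. It then sets
\begin{equation}\label{iter}
\my^{k+1}=\mv^k+\frac1L\mS\ml^{k+1},\qquad
\mv^{k+1}=\my^{k+1}+\beta_k(\my^{k+1}-\my^k).
\end{equation}
The agents store $\mathbf w^k=\mS\my^k$ and $\mathbf z^k=\mS\mv^k$, whose updates involve only $\mC$. Note that $\my^k,\mv^k\in\cR$. By Lemma~\ref{lem:gap}, $\nabla F(\mv^k)=-\mS\hl^{k+1}$, and therefore
\begin{equation}\label{near}
\Big\|\my^{k+1}-\Big(\mv^k-\frac1L\nabla F(\mv^k)\Big)\Big\|\le\frac{\varepsilon_{k+1}}L.
\end{equation}

\begin{remark}
MiD2A is the same iteration with $C$ replaced by the Chebyshev-accelerated matrix $P_K(C)$ of \cite{Sca}. For $\bar\eta>\eta_+$ and $K\ge1$,
\[
P_K(t)=1-T_K\Big(\frac{\bar\eta+\eta_+-2t}{\bar\eta-\eta_+}\Big)\Big/T_K\Big(\frac{\bar\eta+\eta_+}{\bar\eta-\eta_+}\Big).
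\]
The Chebyshev polynomial $T_K$ is at most $1$ on $[-1,1]$ and exceeds $1$ on $(1,\infty)$. So $P_K$ vanishes at $0$ and is positive on $[\eta_+,\bar\eta]$. Thus $P_K(C)$ satisfies Assumption~\ref{a:gossip}, and all results below cover MiD2A.
\end{remark}

\section{Convergence Analysis: Convergence Rates}\label{sec:rates}
\subsection{A Recursion Common to Both Cases}
There are two momentum rules. We attach auxiliary numbers $\tau_k$ and $\gamma_k$ to each.
\begin{itemize}
\item \textbf{Case (C):} $F$ is $L$-smooth, and
\[
\beta_k=\frac k{k+3},\qquad \tau_k=\frac2{k+1},\qquad \gamma_k=\frac{k+1}{k+2}.
\]
\item \textbf{Case (SC):} $F$ is $L$-smooth, and is $\mu$-strongly convex on $\cR$ with $0<\mu\le L$. With $\kappa=L/\mu$,
\[
\beta_k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_k=\tau=\frac1{\sqrt\kappa},\qquad \gamma_k=\gamma=\sqrt{1-\tau}.
\]
\end{itemize}
Put $\my^{-1}=\my^0$, and define for $k\ge0$
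\[
\mpp^k=(1-\tau_k)\my^{k-1}+\tau_k\my^*,\qquad
V_k=\Big(F(\my^k)-F_{\min}+\frac L2\norm{\my^k-\mpp^k}^2\Big)^{1/2}.
\]
Up to scaling, $V_k^2$ is the classical Lyapunov function.

\begin{lemma}\label{lem:rec}
In both cases, for every $k\ge0$,
\begin{equation}\label{rec}
V_{k+1}\le\gamma_kV_k+\frac{\varepsilon_{k+1}}{\sqrt L}
\qquad\text{and}\qquad
F(\mv^k)-F_{\min}\le2V_k^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

The Lipschitz continuity of $\sqrt{F-F_{\min}}$ is used twice in the proof. It lets us add the error after an exact step has been analyzed, and it carries the estimate from $\my^k$ to $\mv^k$. Inserting the second inequality of \eqref{rec} into \eqref{gap} and using \eqref{err}, we get
\begin{equation}\label{primal}
\norm{\mx^{k+1}-\mx^*}\le\frac{2V_k}{\sqrt{\mu_f}}+\sqrt{e_{\mx,k+1}}.
\end{equation}

\subsection{Convergence in the General Convex Case}
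\begin{theorem}\label{thm:convex}
In Case (C), suppose that $B=V_0+L^{-1/2}\sum_{j\ge1}(j+1)\varepsilon_j$ is finite. Then, for every $k\ge0$,
\[
F(\my^k)-F_{\min}\le\frac{B^2}{(k+1)^2},\qquad
\norm{\mx^{k+1}-\mx^*}\le\frac{2B}{\sqrt{\mu_f}\,(k+1)}+\sqrt{e_{\mx,k+1}}.
\]
In particular, if $\varepsilon_k=\cO(k^{-2-\delta})$ for some $\delta>0$ and $e_{\mx,k}\to0$, then $F(\my^k)-F_{\min}=\cO(1/k^2)$ and $\mx^k\to\mx^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

The last sentence is \cite[Theorem~1]{LL}. The smoothness of $F$ is automatic when $\rho>0$, by Lemma~\ref{lem:const} below.

\subsection{Convergence Rates in the Strongly Convex Case}
The linear rate in \cite{LL} is stated under two more assumptions.

\begin{assumption}\label{a:smooth}
The function $h^*$ is $L_{h^*}$-smooth, with $L_{h^*}\ge0$.
\end{assumption}

\begin{assumption}\label{a:rank}
One of the following holds:
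(a) $h^*$ is $\mu_{h^*}$-strongly convex, with $\mu_{h^*}>0$;
(b) every $g_i$ is zero and every $A_i$ has full row rank;
(c) every $g_i$ is zero, $A$ has full row rank, and $\rho>0$.
\end{assumption}

They serve only to supply constants.

\begin{lemma}\label{lem:const}
Let $H$ be $\mu_H$-strongly convex with $\mu_H\ge0$, and put $m=\max(\rho,\mu_H/\bar\eta)$.
\begin{enumerate}
\item If $m>0$, then $F$ is $L$-smooth with $L=1/m$.
\item If $m>0$ and Assumption~\ref{a:smooth} holds, then $F$ is $\mu$-strongly convex on $\cR$ with $\mu=\eta_+/L_H$, where
$L_H=\max_i\norm{A_i}^2/\mu_i+L_{h^*}/n+\rho\bar\eta$.
\item Under Assumption~\ref{a:rank}, one can take $\mu_H>0$. A valid value is $\mu_{h^*}/n$ in case (a). In cases (b) and (c), a valid value is the least eigenvalue of
$\mM=\diag(A_1A_1\T/L_1,\dots,A_nA_n\T/L_n)+\rho\mC$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:const}.
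\end{proof}

These formulas for $L$ and $\mu$ are the ones in \cite{LL}. In cases (b) and (c), that paper takes $\mu_H$ from the least eigenvalues of $\mM-\rho\mC$ and of $\mA\mA\T/\max_iL_i+\rho\mC$. Both matrices are dominated by $\mM$, so those values are valid too.

\begin{theorem}\label{thm:linear}
Consider Case (SC). Its conditions on $F$ hold, in particular, under Assumption~\ref{a:smooth} together with either Assumption~\ref{a:rank} or $\rho>0$. Let $e_{\mx,k+1}=\theta_{\mx}e_{\mx,k}$ and $\varepsilon_{k+1}^2=\theta_{\ml}\varepsilon_k^2$, with $\theta_{\mx},\theta_{\ml}\in(0,1)$. Then
\[
\norm{\mx^{k+1}-\mx^*}^2=
\begin{cases}
\cO\big(\max(1-1/\sqrt\kappa,\ \theta_{\ml},\ \theta_{\mx})^k\big),&\text{if }\theta_{\ml}\ne1-1/\sqrt\kappa,\\[2pt]
\cO\big(\max(k^2(1-1/\sqrt\kappa)^k,\ \theta_{\mx}^k)\big),&\text{if }\theta_{\ml}=1-1/\sqrt\kappa.
\end{cases}
\]
\end{theorem}
\begin{proof}
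See Appendix~\ref{app:rates}.
\end{proof}

This contains \cite[Theorem~2]{LL}, whose error conditions
\begin{equation}\label{err2}
\norm{\mx^{k+1}-\hx^{k+1}}^2\le e_{\mx,k+1},\qquad
\norm{\ml^{k+1}-\hl^{k+1}}^2\le e_{\ml,k+1}
\end{equation}
imply \eqref{err} with $\varepsilon_k^2=\bar\eta\,e_{\ml,k}$.

\begin{remark}
For $\rho>0$, Theorem~\ref{thm:linear} does not need Assumption~\ref{a:rank}. For example, it covers an affine coupling constraint (where $h^*$ is linear) with nonsmooth $g_i$ and matrices of any rank. This extension concerns outer iterations only. The inner count in the next section still uses $\mu_H>0$.
\end{remark}

\section{Convergence Analysis: Overall Complexities}\label{sec:complexity}
We now take the tolerances prescribed in \cite[Theorem~3]{LL}. Fix a constant $c>1$, and put
\[
\Gamma=F(\my^0)-F_{\min},\qquad \theta=1-\frac1{c\sqrt\kappa},\qquad
a_{\ml}=\frac\mu{\bar\eta}(\sqrt\theta-\gamma)^2,\qquad
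a_{\mx}=\frac{\norm{\mA}^2}{\mu_f^2}a_{\ml}.
\]
The tolerances are
\begin{equation}\label{tol}
e_{\mx,k+1}=a_{\mx}\Gamma\theta^k,\qquad e_{\ml,k+1}=a_{\ml}\Gamma\theta^k.
\end{equation}
As in \cite{LL}, they are assumed to be positive.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{a:smooth} and~\ref{a:rank} hold, and run iD2A in Case (SC) with \eqref{err2} and \eqref{tol}. Put $\cC=16/\mu_f+2a_{\mx}$ and $\cC'=16/\mu_H+2a_{\ml}$.
\begin{enumerate}
\item We have $\norm{\mx^{k+1}-\mx^*}^2\le\epsilon$ for all $k\ge N=\lceil c\sqrt\kappa\log(\cC\Gamma/\epsilon)\rceil$.
\item Suppose that the subproblem solver is started at $(\mx^k,\ml^k)$, with $\mx^0=\zero$ and $\ml^0=\zero$, and reaches \eqref{err2} within
\begin{equation}\label{solver}
\cO\bigg(\Delta\log\frac{\cC_1\norm{\mx^k-\hx^{k+1}}^2+\cC_2\norm{\ml^k-\hl^{k+1}}^2}{\min(e_{\mx,k+1},e_{\ml,k+1})}\bigg)
\end{equation}
iterations, for constants $\Delta>0$ and $\cC_1,\cC_2\ge0$. Then each subproblem after the first takes $\cO(\Delta\log Q)$ iterations, where
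\[
Q=\frac{4(\cC_1\cC+\cC_2\cC')}{\theta\min(a_{\mx},a_{\ml})}.
\]
The cost of the first subproblem does not depend on $\epsilon$. Hence, as $\epsilon\to0$, the total number of inner iterations is
\[
\tilde\cO\big(\Delta\sqrt\kappa\log(\cC\Gamma/\epsilon)\big).
\]
The hidden factor $\log Q$ depends only on $\mu_f$, $\mu_H$, $\mu$, $L$, $\norm{\mA}$, $\bar\eta$, $\cC_1$, $\cC_2$, and $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\section{Conclusions}
The three theorems of Li and Lau follow from the gap inequality \eqref{gap} and the recursion \eqref{rec}. The first removes the need to track convergence of the dual$^2$ iterates. The second treats inexactness as a Lipschitz perturbation of an exact step. Its proof depends on the whole dual$^2$ objective being smooth, so it does not replace the general theory of inexact proximal-gradient methods.

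\begin{thebibliography}{99}
\bibitem{LL} J.~Li and V.~Lau, ``Accelerated decentralized constraint-coupled optimization: A dual$^2$ approach,'' arXiv:2505.03719, 2025.
\bibitem{SLB} M.~Schmidt, N.~Le Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011, arXiv:1109.2415.
\bibitem{LLsmooth} J.~Li and V.~Lau, ``Smoothness of the augmented Lagrangian dual in convex optimization,'' arXiv:2505.01824, 2025.
\bibitem{Yar} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
\bibitem{Nes} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem{FISTA} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, pp.~183--202, 2009.
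\bibitem{Tseng} P.~Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.
\bibitem{Liu} J.~Liu, ``A concise Lyapunov analysis of Nesterov's accelerated gradient method,'' arXiv:2502.17373, 2025.
\bibitem{Salzo} S.~Salzo, ``The iterates of FISTA converge even under inexact computations and stochastic gradients,'' arXiv:2511.12665, 2025.
\bibitem{JR} U.~Jang and E.~K. Ryu, ``Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof,'' arXiv preprint, 2025.
\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen, ``The iterates of Nesterov's accelerated algorithm converge in the critical regimes,'' arXiv:2510.22715, 2025.
\bibitem{BT14} A.~Beck and M.~Teboulle, ``A fast dual proximal gradient algorithm for convex minimization and applications,'' \emph{Oper. Res. Lett.}, vol.~42, pp.~1--6, 2014.
\bibitem{NP} I.~Necoara and A.~Patrascu, ``Iteration complexity analysis of dual first order methods for conic convex programming,'' arXiv:1409.1462, 2014.
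\bibitem{KF} D.~Kim and J.~A. Fessler, ``Optimized first-order methods for smooth convex minimization,'' \emph{Math. Program.}, vol.~159, pp.~81--107, 2016.
\bibitem{Wu} Y.~Wu, Y.~Zhang, L.~Liu, and Y.~Ouyang, ``A note on the gradient-evaluation sequence in accelerated gradient methods,'' arXiv:2603.06937, 2026.
\bibitem{Gla} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, no.~2, pp.~203--210, 1963.
\bibitem{Cat} H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015.
\bibitem{IDEAL} Y.~Arjevani, J.~Bruna, B.~Can, M.~G\"urb\"uzbalaban, S.~Jegelka, and H.~Lin, ``IDEAL: Inexact decentralized accelerated augmented Lagrangian method,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020.
\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
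\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2017.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
A pair $(\hx,\hl)$ is a saddle point of $\cT_{\my}$ exactly when
\begin{equation}\label{kkt}
-\mA\T\hl\in\partial G(\hx),\qquad \mA\hx-\rho\mC\hl-\mS\my\in\partial\mh^*(\hl).
\end{equation}
The function $D_{\my}(\ml)=\min_{\mx}\cT_{\my}(\mx,\ml)=-H(\ml)-\ip{\mS\ml,\my}$ has supremum $F(\my)$. So at a saddle point,
\[
F(\my)=D_{\my}(\hl)=\cT_{\my}(\hx,\hl).
\]
The affine function $\my'\mapsto D_{\my'}(\hl)$ lies below $F$ and touches it at $\my$. Hence $-\mS\hl\in\partial F(\my)$.

\emph{The minimizer.} By Assumption~\ref{a:slater} and (F2), there is $\lambda^*\in\partial h(A\mx^*)$ with $-A\T\lambda^*\in\partial G(\mx^*)$. Put $\ml^*=\one\otimes\lambda^*$, so that $\mS\ml^*=\zero$. The blocks of $\mA\mx^*-\frac1n\one\otimes A\mx^*$ sum to zero, so this vector equals $\mS\my^*$ for some $\my^*\in\cR$. Since $A\mx^*\in\partial h^*(\lambda^*)$, the pair $(\mx^*,\ml^*)$ satisfies \eqref{kkt} at $\my^*$. Thus $F(\my^*)$ is finite and $\zero\in\partial F(\my^*)$.

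\emph{The gap inequality.} As $\mS\ml^*=\zero$, the $\mu_f$-strongly convex function $\cT_{\my}(\cdot,\ml^*)$ does not depend on $\my$. Taking $\my=\my^*$ shows that its minimum is $F_{\min}$, attained at $\mx^*$. Therefore
\[
F(\my)=\cT_{\my}(\hx,\hl)\ge\cT_{\my}(\hx,\ml^*)\ge F_{\min}+\frac{\mu_f}2\norm{\hx-\mx^*}^2.
\]
Likewise, $D_{\my}$ is $\mu_H$-strongly concave and is maximized at $\hl$, so
\[
F_{\min}=D_{\my}(\ml^*)\le F(\my)-\frac{\mu_H}2\norm{\hl-\ml^*}^2.
\]

\emph{Existence of saddle points.} This part only ensures that \eqref{err} is meaningful. Consider the convex function
\[
\Phi(\muu)=\inf_{\mx,\ms}\Big\{G(\mx)+\mh(\mA\mx+\muu-\sqrt\rho\,\mS\ms)+\tfrac12\norm{\ms}^2\Big\}.
\]
Taking the argument of $\mh$ as a new variable gives $\Phi^*=H$, so $\Phi$ is proper. By (F2) and (F3),
\[
\ri\dom H^*=\ri\dom\Phi=\ri\dom\mh-\mA(\ri\dom G)+\sqrt\rho\,\cR.
\]
By Assumption~\ref{a:slater}, this set contains $\bar\muu=\frac1n\one\otimes A\bar\mx-\mA\bar\mx\in\cR$. If $F$ is finite, then $\cR\subseteq\dom H^*$. Each $\muu\in\cR$ is the midpoint of $\bar\muu$ and $2\muu-\bar\muu\in\cR$, so $\cR\subseteq\ri\dom H^*$. We may therefore choose $\hl\in\partial H^*(-\mS\my)$, and put $\hx=\nabla G^*(-\mA\T\hl)$. By (F1) and (F2), $-\mA\T\hl\in\partial G(\hx)$ and
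\[
-\mS\my\in\partial H(\hl)=-\mA\hx+\partial\mh^*(\hl)+\rho\mC\hl.
\]
This is \eqref{kkt}. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
Work in $\cR$, translate so that $\my^*=\zero$, and put $r=\sqrt{2(F-F_{\min})/L}$.

\emph{Step 1: $r$ is $1$-Lipschitz.} A gradient step from $\ma$ with stepsize $1/L$ lowers $F$ by at least $\norm{\nabla F(\ma)}^2/(2L)$. Hence $\norm{\nabla F(\ma)}\le Lr(\ma)$, and
\[
r(\ma+\muu)^2\le r(\ma)^2+\frac2L\ip{\nabla F(\ma),\muu}+\norm{\muu}^2\le\big(r(\ma)+\norm{\muu}\big)^2.
\]

\emph{Step 2: the extrapolated point.} Write $\my=\my^k$, $\mv=\mv^k$, $\md=\my^k-\mpp^k$, and
\[
E=r(\my)^2+\norm{\md}^2=2V_k^2/L.
\]
Let $b=\frac{k+1}{k+2}$ in Case (C) and $b=\frac1{1+\tau}$ in Case (SC). Then $\mv=\my+b(1-\tau_k)(\my-\my^{k-1})$. Indeed, $b(1-\tau_k)=\beta_{k-1}$ for $k\ge1$, and the difference vanishes for $k=0$. Since $\md=\my-(1-\tau_k)\my^{k-1}$, this reads
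\begin{equation}\label{v}
\mv=(1-b\tau_k)\my+b\md,\qquad\text{where } b,\ b\tau_k\in(0,1].
\end{equation}
Convexity of $F$ gives $r((1-b\tau_k)\my)\le r(\my)$. By Step~1, $r(\mv)\le r(\my)+\norm{\md}\le\sqrt{2E}$. This is the second inequality of \eqref{rec}.

\emph{Step 3: an exact step.} Let $\ms=\nabla F(\mv)/L$, $\bar\my=\mv-\ms$, and $\mpp=\mpp^{k+1}=(1-\tau_{k+1})\my$. Put $q=0$ in Case (C) and $q=\mu/L=\tau^2$ in Case (SC). Smoothness and (strong) convexity give
\[
r(\bar\my)^2+\norm{\ms}^2\le r(\mv)^2\le r(\mpp)^2+2\ip{\ms,\mv-\mpp}-q\norm{\mv-\mpp}^2.
\]
Completing the square, we obtain
\begin{equation}\label{step}
r(\bar\my)^2+\norm{\bar\my-\mpp}^2\le r(\mpp)^2+(1-q)\norm{\mv-\mpp}^2.
\end{equation}
The right side is at most $\gamma_k^2E$, as we now check.

In Case (C), we have $b\tau_k=\tau_{k+1}$, so \eqref{v} gives $\mv-\mpp=\gamma_k\md$. Convexity gives $r(\mpp)^2\le\frac k{k+2}r(\my)^2\le\gamma_k^2r(\my)^2$.

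In Case (SC), \eqref{v} gives $\mv-\mpp=\frac1{1+\tau}\md+\frac\tau{1+\tau}(\tau\my)$. Convexity of $\norm{\cdot}^2$ and strong convexity of $F$ give, respectively,
\begin{align*}
(1-\tau^2)\norm{\mv-\mpp}^2&\le(1-\tau)\big(\norm{\md}^2+\tau^3\norm{\my}^2\big),\\
r(\mpp)^2&\le(1-\tau)\big(r(\my)^2-\tau^3\norm{\my}^2\big).
\end{align*}
The right sides add up to $\gamma^2E$.

\emph{Step 4: the error.} By Step~1, the map $\ma\mapsto(r(\ma),\ma-\mpp)$ is $\sqrt2$-Lipschitz. By the triangle inequality, the function
\[
W(\ma)=\sqrt{L/2}\;\big\|(r(\ma),\ma-\mpp)\big\|
\]
is therefore $\sqrt L$-Lipschitz. Step~3 says that $W(\bar\my)\le\gamma_kV_k$. With \eqref{near}, we conclude that
\[
V_{k+1}=W(\my^{k+1})\le W(\bar\my)+\sqrt L\,\norm{\my^{k+1}-\bar\my}\le\gamma_kV_k+\frac{\varepsilon_{k+1}}{\sqrt L}.
\]
This is the first inequality of \eqref{rec}. \qed

\section{Proof of Theorems~\ref{thm:convex} and~\ref{thm:linear}}\label{app:rates}
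In Case (C), the recursion \eqref{rec} reads
\[
(k+2)V_{k+1}\le(k+1)V_k+(k+2)\varepsilon_{k+1}/\sqrt L.
\]
Summing gives $(k+1)V_k\le B$. Theorem~\ref{thm:convex} follows from $F(\my^k)-F_{\min}\le V_k^2$ and \eqref{primal}.

In Case (SC), put $t=\sqrt{\theta_{\ml}}$. The recursion gives
\[
V_k\le\gamma^kV_0+\frac{\varepsilon_1}{\sqrt L}\sum_{j=0}^{k-1}\gamma^{k-1-j}t^j.
\]
The sum equals $(\gamma^k-t^k)/(\gamma-t)$ if $t\ne\gamma$, and $k\gamma^{k-1}$ if $t=\gamma$. Since $\gamma^2=1-1/\sqrt\kappa$, squaring \eqref{primal} gives the rates in Theorem~\ref{thm:linear}. The sufficient conditions stated there come from Lemma~\ref{lem:const}. \qed

\section{Proof of Lemma~\ref{lem:const}}\label{app:const}
1) The value function $\Psi(\ms)=\inf\{H(\ml):-\mS\ml=\ms\}$ has conjugate $F$. It is proper because $F(\my^*)$ is finite. For either value of $m$, the function $H-\frac m2\norm{\mS\,\cdot}^2$ is convex. By partial minimization, so is $\Psi-\frac m2\norm{\cdot}^2$. Now apply (F1).

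2) By (F1), the $i$th term of $G^*(-\mA\T\ml)=\sum_i(f_i+g_i)^*(-A_i\T\lambda_i)$ is $\norm{A_i}^2/\mu_i$-smooth in $\lambda_i$. Thus $H$ is $L_H$-smooth, with $L_H\ge m\bar\eta>0$, and $H^*$ is $1/L_H$-strongly convex. It remains to use $\norm{\mS\my}^2\ge\eta_+\norm{\my}^2$ for $\my\in\cR$.

3) In case (a), $\mh^*$ is $\mu_{h^*}/n$-strongly convex. In the other cases, $g_i=0$ and $f_i^*$ is $1/L_i$-strongly convex, so $H(\ml)-\frac12\ml\T\mM\ml$ is convex. Suppose that $\ml\T\mM\ml=0$. Then $A_i\T\lambda_i=0$ for every $i$, which forces $\ml=\zero$ in case (b). In case (c), we also have $\mC\ml=\zero$. Then $\ml=\one\otimes\lambda$ with $A\T\lambda=0$, and again $\ml=\zero$. Hence $\mM$ is positive definite. \qed

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
Strong convexity on $\cR$ gives $V_0^2=\Gamma+\frac\mu2\norm{\my^0-\my^*}^2\le2\Gamma$. Take $\varepsilon_k^2=\bar\eta\,e_{\ml,k}$. Since $\sqrt\theta>\gamma$ and $\mu\le L$, the choice \eqref{tol} gives
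\[
\varepsilon_{k+1}/\sqrt L\le(\sqrt\theta-\gamma)\sqrt{2\Gamma\theta^k}.
\]
By induction, \eqref{rec} yields $V_k\le\sqrt{2\Gamma\theta^k}$, and hence $F(\mv^k)-F_{\min}\le4\Gamma\theta^k$. By \eqref{gap} and \eqref{err2},
\begin{equation}\label{final}
\norm{\hx^{k+1}-\mx^*}^2\le\frac8{\mu_f}\Gamma\theta^k,\qquad
\norm{\mx^{k+1}-\mx^*}^2\le\cC\Gamma\theta^k.
\end{equation}
The same bounds hold for the multipliers, with $\mu_H$ and $\cC'$ in place of $\mu_f$ and $\cC$. Part~1 follows from $\theta^k\le e^{-k/(c\sqrt\kappa)}$.

For $k\ge1$, \eqref{final} places both $\mx^k$ and $\hx^{k+1}$ within $(\cC\Gamma\theta^{k-1})^{1/2}$ of $\mx^*$. The multipliers are treated in the same way, so
\[
\norm{\mx^k-\hx^{k+1}}^2\le4\cC\Gamma\theta^{k-1},\qquad
\norm{\ml^k-\hl^{k+1}}^2\le4\cC'\Gamma\theta^{k-1}.
\]
By \eqref{tol}, the fraction in \eqref{solver} is at most $Q$. Iterations $k=1,\dots,N$ therefore cost $\cO(N\Delta\log Q)$ inner iterations in total. Neither the subproblem nor the tolerances at $k=0$ involve $\epsilon$. This proves part~2. \qed

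\end{document}
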